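# An Exact Identity and a Short Convergence Analysis for the Hyper-parameter Estimators Linking EB and SURE

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Zhang, Chen and Mu introduced a family of hyper-parameter estimators that connects the empirical Bayes (EB) estimator with Stein's unbiased risk estimator (SURE). Their main theorem states that each member converges almost surely to the minimizers of a limiting function. In this paper, we give a short proof in the usual setting of such results: a fixed model order, a deterministic input with a positive definite limiting Gram matrix, i.i.d. noise with finite variance, and a continuous positive definite kernel on a compact hyper-parameter set. Up to an affine transform, the estimation criterion is exactly the limiting function at perturbed arguments, so convergence follows from continuity and the consistency of least squares. The minimizers need not be isolated or interior. Compactness and continuity are not listed in the original statement, and we show that it is false if either is simply omitted. A separate result covers non-compact sets under an alignment condition and a well-separated minimum.**

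*Index Terms*— **Regularized system identification, hyper-parameter estimation, empirical Bayes, Stein's unbiased risk estimator, almost sure convergence.**

## I. Introduction

Kernel-based regularization methods [1]–[3] estimate an impulse response by penalized least squares. The penalty is specified by a kernel matrix, whose hyper-parameter has to be tuned from the data. Two standard tuning rules are the empirical Bayes (EB) estimator and Stein's unbiased risk estimator (SURE).

For these two rules, almost sure convergence was studied in [4], [5]. In [5], the limit of each criterion is derived, and the minimizers are then treated by the uniform convergence argument of prediction error methods [6, Theorem 8.2]. Later work has addressed ill-conditioned regression matrices [7], limiting distributions [8] and the excess mean squared error [9]. For spline smoothing, families containing the analogues of both rules were studied in [10], [11]. For system identification, Zhang, Chen and Mu [12] proposed a family indexed by $\alpha\in[1,2]$, with EB at $\alpha=1$ and SURE at $\alpha=2$; see also the journal version [13].

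The subject of this paper is their convergence theorem [12, Theorem 1]. In [12], it is preceded by a limit lemma for $\alpha\to1$, a decomposition of each term of the criterion with the orders of its parts, and a pointwise limit with separate normalizations for $\alpha=1$ and $\alpha>1$. We replace these steps by one identity, valid for every $\alpha$. The theorem then follows by taking the limit in the inequality that defines the estimator, with no error bound, uniform convergence lemma or case distinction in $\alpha$. At the two end points the identity is known: it appears in [7, (32)–(36)] and [9, Remark 2], and the shifted kernel in it is used in [5, (39)].

The hypotheses need some care. The hyper-parameter set is assumed compact in [5], whose results [12] extends, and both compactness and smoothness of the kernel are assumed in [8, Assumptions 5 and 6]. These conventions are not repeated in [12], and read without them its theorem is false (Example 1). We prove the theorem for every $\alpha\in[1,2]$ and every continuous kernel on a compact set, using only the first three of its four assumptions. The two non-compact families of [12, Corollary 1] are covered separately, under the four original assumptions alone.

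The conference paper [12] prints no proofs, and the full text of [13] was not available to us. Our comparison is therefore with the chain of results in [12] and with the approach of [5], [7].

Section II recalls the model and the estimators. Section III states the identity and the convergence theorem. Section IV deals with non-compact sets, and Section V concludes. The entire proof of the convergence theorem is in Appendix A. Appendix B is needed only for Section IV.

## II. Regularized Linear System Identification

### A. Linear Regression Model

Consider the finite impulse response model

$$Y=\Phi\theta_0+V, \tag{1}$$

where $Y\in\mathbb R^n$ is the output vector, $\theta_0=[g_1^0,\dots,g_p^0]^T$ is the true parameter and $V=[v(1),\dots,v(n)]^T$ is the noise. The $t$th row of $\Phi$ is $\phi^T(t)=[u(t-1),\dots,u(t-p)]$, where $u$ is the input. Assumptions 1–4 below are those of [12].

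*Assumption 1:* The order $p$ is fixed. The input is deterministic, with $\Phi^T\Phi/n=O(1)$. The $v(t)$ are i.i.d. with mean zero and known variance $\sigma^2\in(0,\infty)$.

When $\Phi$ has full column rank, the normalized Gram matrix and the least squares (LS) estimate are

$$\Sigma_n=\Phi^T\Phi/n,\qquad \widehat\theta^{\rm ls}=(\Phi^T\Phi)^{-1}\Phi^TY .$$

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. A function of a diagonalizable matrix is defined by applying it to the eigenvalues.

### B. Hyper-parameter Estimation

Let $K(\eta)$, $\eta\in\Omega\subset\mathbb R^m$, be a family of $p\times p$ kernel matrices, and let $Q=\Phi K\Phi^T+\sigma^2I_n$. The estimators of [12] are

$$\widehat\eta_\alpha\in\arg\min_{\eta\in\Omega}\mathscr C_\alpha(K(\eta)), \tag{2a}$$

$$\mathscr C_\alpha(K)=\sigma^{2\alpha}Y^TQ^{-\alpha}Y+\frac{\alpha\sigma^2}{\alpha-1}\operatorname{Tr}\big(I_n-(\sigma^2Q^{-1})^{\alpha-1}\big), \tag{2b}$$

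where $\mathscr C_1$ is the limit as $\alpha\to1^+$. Any choice of minimizer is allowed. As in [12], a minimizer is understood to exist for all large $n$, which is automatic for a continuous kernel on a compact set.

To treat all indices together, define for $x>0$

$$h(x)=\alpha\int_1^x t^{-\alpha}\,dt .$$

This equals $\log x$ for $\alpha=1$ and $\frac{\alpha}{\alpha-1}(1-x^{1-\alpha})$ otherwise. Hence, for every $\alpha\in[1,2]$,

$$\mathscr C_\alpha(K)=\sigma^{2\alpha}\big[Y^TQ^{-\alpha}Y+\operatorname{Tr}h(Q)-nh(\sigma^2)\big], \tag{3}$$

$$h(nx)=h(n)+n^{1-\alpha}h(x). \tag{4}$$

### C. Limiting Function

For positive definite $K$ and $\Sigma$, and $\theta\in\mathbb R^p$, let

$$W_\alpha(K,\Sigma,\theta)=\sigma^{2\alpha}\big[\theta^T\Sigma(K\Sigma)^{-\alpha}\theta+\operatorname{Tr}h(K\Sigma)\big]. \tag{5}$$

Since $\Sigma(K\Sigma)^{-\alpha}=K^{-1}(K\Sigma)^{1-\alpha}$, this is the limiting function of [12]. With $A=\Sigma^{1/2}K\Sigma^{1/2}$ and $z=\Sigma^{1/2}\theta$, we have $K\Sigma=\Sigma^{-1/2}A\Sigma^{1/2}$, and thus

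$$W_\alpha(K,\Sigma,\theta)=\sigma^{2\alpha}\big[z^TA^{-\alpha}z+\operatorname{Tr}h(A)\big]. \tag{6}$$

Powers and logarithms are continuous on the positive definite matrices. So $W_\alpha$ is well defined and jointly continuous in its three arguments.

## III. Properties of the Family of Estimators

In this section, we first express the criterion through $W_\alpha$ and then let the sample size grow.

### A. Finite Sample Properties

*Proposition 1:* Suppose that $\Phi$ has full column rank and $K$ is positive semidefinite. Then, for every $\alpha\in[1,2]$,

$$\mathscr C_\alpha(K)=b_n+n^{1-\alpha}\,W_\alpha\big(K+\sigma^2(\Phi^T\Phi)^{-1},\,\Sigma_n,\,\widehat\theta^{\rm ls}\big), \tag{7}$$

where $b_n=\|Y-\Phi\widehat\theta^{\rm ls}\|^2+p\sigma^{2\alpha}\big(h(n)-h(\sigma^2)\big)$ does not depend on $K$.

*Remark 1:* The quantity $n^{\alpha-1}(\mathscr C_\alpha-b_n)$ is the normalized criterion $\overline{\mathscr C}_\alpha$ of [12, Proposition 3], both for $\alpha=1$ and for $\alpha>1$. By (7), it is itself a value of $W_\alpha$, so there is no remainder to estimate.

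### B. Asymptotic Properties: Convergence

*Assumption 2:* $\Sigma_n$ tends to a positive definite matrix $\Sigma$.

*Assumption 3:* $K(\eta)$ is positive definite at every $\eta\in\Omega$.

From now on, $n$ is large enough for $\Sigma_n$ to be invertible. Probability enters the proof only through the following classical fact.

*Lemma 1:* Under Assumptions 1 and 2, $\widehat\theta^{\rm ls}\to\theta_0$ almost surely.

Define

$$\begin{aligned}w_n(\eta)&=W_\alpha\big(K(\eta)+\sigma^2(\Phi^T\Phi)^{-1},\Sigma_n,\widehat\theta^{\rm ls}\big),\\ w(\eta)&=W_\alpha(K(\eta),\Sigma,\theta_0),\end{aligned} \tag{8}$$

and let $\eta_\alpha^*$ be the set of global minimizers of $w$ on $\Omega$. As in [6], [8], $\widehat\eta_\alpha\to\eta_\alpha^*$ means $\operatorname{dist}(\widehat\eta_\alpha,\eta_\alpha^*)\to0$. This is ordinary convergence when the minimizer is unique.

*Assumption 4:* For each $\alpha\in[1,2]$, the set $\eta_\alpha^*$ is nonempty, and its points are isolated and interior to $\Omega$.

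The main theorem does not use this last assumption.

*Theorem 1:* Suppose that Assumptions 1–3 hold and $K(\cdot)$ is continuous. Then, with probability one, the following hold for all $\alpha\in[1,2]$ as $n\to\infty$.

1) Every cluster point of $\widehat\eta_\alpha$ in $\Omega$ belongs to $\eta_\alpha^*$.
2) If $\Omega$ is compact, or more generally if the estimates eventually stay in a compact subset of $\Omega$, then $\widehat\eta_\alpha\to\eta_\alpha^*$.

*Remark 2:* When $\eta_\alpha^*$ is finite, the more general condition in 2) is also necessary. Indeed, a sequence converging to $\eta_\alpha^*$ forms, together with $\eta_\alpha^*$, a compact subset of $\Omega$.

*Remark 3:* The right-hand side of (6) is jointly continuous in $(\alpha,A,z)$, including at $\alpha=1$. Hence Theorem 1 holds with the same proof when the estimator uses data-dependent indices $\alpha_n\in[1,2]$ that tend to $\alpha$.

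## IV. Non-compact Hyper-parameter Sets

In this section, we show that Assumptions 1–4 alone do not imply convergence, and we give conditions that can replace compactness.

### A. Counterexamples

In both examples, the noise is standard Gaussian and Assumptions 1–3 hold.

*Example 1:* Let $p=1$, $u\equiv1$, $\theta_0=1$ and $\Omega=[-1,1]\cup[2,3)$. Put $K(\eta)=1+\eta^2$ on $[-1,1]$ and $K(\eta)=\eta/3$ on $[2,3)$. This kernel is continuous, and minimizers exist because $K(\Omega)=[2/3,2]$. We have

$$\frac{\partial}{\partial k}W_\alpha(k,1,\theta)=\alpha k^{-\alpha-1}(k-\theta^2),$$

so $\eta_\alpha^*=\{0\}$ and Assumption 4 holds.

Let $k_n=(\widehat\theta^{\rm ls})^2-1/n$. By (7), $\widehat\eta_\alpha=3k_n\ge2$ whenever $k_n\in[2/3,1)$. Since $\widehat\theta^{\rm ls}\sim\mathcal N(1,1/n)$, this event has probability tending to $1/2$. Thus convergence fails for every $\alpha$, even in probability. Adding the point $3$ to $\Omega$, with $K(3)=2$, gives the same failure for a discontinuous kernel on a compact set.

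Following [14, Section 5.2], call the minimum of $w$ *well separated* if $\eta_\alpha^*$ is nonempty and $w(\eta_k)\to\min w$ implies $\eta_k\to\eta_\alpha^*$. This property excludes Example 1, but it is still not sufficient.

*Example 2:* Let $\alpha=1$, $p=2$ and $\theta_0=[1,0]^T$. Let the input repeat the pattern $1,1,-1,-1$, so that $\Sigma=I_2$ and $\Sigma_n=I_2$ for even $n$. On $\Omega=\mathbb R\setminus\{0\}$, take

$$K(\eta)=\begin{bmatrix}1&\eta\\ \eta&\eta^2+\eta^4\end{bmatrix}.$$

Then $w(\eta)=1+\eta^{-2}+\log\eta^4$ has a well-separated minimum, attained at $\pm1/\sqrt2$. The function $w_n$ extends smoothly to $\mathbb R$ and tends to infinity with $|\eta|$. Its derivative at $0$ is a nonconstant polynomial in $\widehat\theta^{\rm ls}$, and so is almost surely nonzero. Hence $\widehat\eta_1$ exists in $\Omega$.

For even $n$, the matrix $S=K(1/n)+I_2/n$ has $\det S\sim1/n$, $S_{11}=O(1)$ and $S_{12},S_{22}=O(1/n)$. The second entry of $\widehat\theta^{\rm ls}$ is $O_p(n^{-1/2})$, so

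$$w_n(1/n)=(\widehat\theta^{\rm ls})^TS^{-1}\widehat\theta^{\rm ls}+\log\det S=O_p(1)-\log n .$$

On a small fixed neighborhood of $\pm1/\sqrt2$, $w_n$ stays bounded. Therefore $\widehat\eta_1$ does not converge to $\eta_1^*$.

### B. Sufficient Conditions

In Example 2, $\theta_0$ becomes orthogonal to the direction in which the kernel degenerates. The alignment condition (9) below prevents this.

*Theorem 2:* Suppose that Assumptions 1–3 hold and that, for some $\delta>0$,

$$\theta_0^TK(\eta)^{-1}\theta_0\ge\delta\,\|K(\eta)^{-1}\|\quad\text{for all }\eta\in\Omega. \tag{9}$$

Then, for each $\alpha\in[1,2]$, $w(\widehat\eta_\alpha)\to\inf_\Omega w$ almost surely. If the minimum is also well separated, then $\widehat\eta_\alpha\to\eta_\alpha^*$ almost surely.

*Corollary 1:* Under Assumptions 1–4, $\widehat\eta_\alpha\to\eta_\alpha^*$ almost surely for each $\alpha\in[1,2]$ in the following cases:

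1) $K=\eta K_1$ with $K_1$ positive definite and $\Omega=(0,\infty)$;
2) $K=\operatorname{diag}(\eta_1,\dots,\eta_p)$ with $\Omega=(0,\infty)^p$ and $\Sigma=dI_p$, $d>0$.

## V. Conclusion

Every criterion in the family of Zhang, Chen and Mu is an affine transform of its own limiting function, evaluated at a shifted kernel, the sample Gram matrix and the LS estimate. Under Assumptions 1–3, their convergence theorem for continuous kernels on compact sets is therefore a consequence of continuity and the strong law of large numbers. On non-compact sets, some hypothesis beyond Assumptions 1–4 is needed, and condition (9) with a well-separated minimum is sufficient.

## Appendix A: Proofs for Section III

### A. Proof of Proposition 1

Put $M=\big(K+\sigma^2(\Phi^T\Phi)^{-1}\big)\Sigma_n$. The definition of $Q$ gives

$$Q\Phi=\Phi\,(nM),\qquad Qx=\sigma^2x\quad\text{if }\Phi^Tx=0 .$$

So, in a basis made of the columns of $\Phi$ and a basis of $\ker\Phi^T$, the matrix of $Q$ is $\operatorname{diag}(nM,\sigma^2I_{n-p})$.

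Write $Y=\Phi\widehat\theta^{\rm ls}+r$, where $\Phi^Tr=0$. Then $Q^{-\alpha}Y=\Phi(nM)^{-\alpha}\widehat\theta^{\rm ls}+\sigma^{-2\alpha}r$. Using (4) for the trace, we obtain

$$\begin{aligned}Y^TQ^{-\alpha}Y&=n^{1-\alpha}(\widehat\theta^{\rm ls})^T\Sigma_nM^{-\alpha}\widehat\theta^{\rm ls}+\sigma^{-2\alpha}\|r\|^2,\\ \operatorname{Tr}h(Q)&=n^{1-\alpha}\operatorname{Tr}h(M)+ph(n)+(n-p)h(\sigma^2).\end{aligned}$$

Substituting into (3) and comparing with (5) gives (7). ∎

### B. Proof of Lemma 1

Kolmogorov's strong law [15, Chapter IV, §3] states that $n^{-1}\sum_{t\le n}X_t\to0$ almost surely if the $X_t$ are independent with mean zero and $\sum_tE X_t^2/t^2<\infty$. We have $\sum_{t\le n}\|\phi(t)\|^2=n\operatorname{Tr}\Sigma_n\le Cn$ for some constant $C$. Summing over the blocks $2^k\le t<2^{k+1}$ gives

$$\sum_{t\ge1}\frac{\|\phi(t)\|^2}{t^2}\le\sum_{k\ge0}\frac{C\,2^{k+1}}{4^k}<\infty .$$

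The law thus applies to each entry of $\phi(t)v(t)$, and $\widehat\theta^{\rm ls}-\theta_0=\Sigma_n^{-1}\Phi^TV/n\to0$ almost surely. ∎

### C. Proof of Theorem 1

We use the standard subsequence argument behind Berge's maximum theorem [16]. Fix a realization on which $\widehat\theta^{\rm ls}\to\theta_0$. By (7),

$$w_n(\widehat\eta_\alpha)\le w_n(\eta)\quad\text{for every }\eta\in\Omega. \tag{10}$$

Let $\widehat\eta_\alpha\to\bar\eta\in\Omega$ along a subsequence. In (8), we have $\sigma^2(\Phi^T\Phi)^{-1}\to0$, $\Sigma_n\to\Sigma$ and $\widehat\theta^{\rm ls}\to\theta_0$. Moreover, $K(\widehat\eta_\alpha)$ tends along the subsequence to the positive definite matrix $K(\bar\eta)$. By the continuity of $W_\alpha$, the limit of (10) is $w(\bar\eta)\le w(\eta)$ for every $\eta\in\Omega$. This proves 1).

Under the condition in 2), every subsequence of the estimates has a further subsequence that converges in $\Omega$. Its limit lies in $\eta_\alpha^*$ by 1). Hence $\operatorname{dist}(\widehat\eta_\alpha,\eta_\alpha^*)\to0$. ∎

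## Appendix B: Proofs for Section IV

### A. Proof of Theorem 2

Fix a realization on which $\widehat\theta^{\rm ls}\to\theta_0$. By the continuity of $W_\alpha$, $w_n(\eta)\to w(\eta)$ for each fixed $\eta$. Put $\varepsilon=\sigma^2/n$, $K=K(\eta)$, $A_n=\Sigma_n^{1/2}K\Sigma_n^{1/2}$ and $z_n=\Sigma_n^{1/2}\widehat\theta^{\rm ls}$. By (6),

$$\sigma^{-2\alpha}w_n(\eta)=z_n^T(A_n+\varepsilon I_p)^{-\alpha}z_n+\operatorname{Tr}h(A_n+\varepsilon I_p). \tag{11}$$

*Step 1: $K(\widehat\eta_\alpha)^{-1}$ is bounded.* Let $a_1\le\dots\le a_p$ be the eigenvalues of $A_n$, and let $\zeta_i$ be the coordinates of $z_n$ in a corresponding orthonormal eigenbasis. Once $\|\widehat\theta^{\rm ls}-\theta_0\|\le\sqrt\delta/2$, condition (9) and the triangle inequality give

$$\sum_i\frac{\zeta_i^2}{a_i}=\|K^{-1/2}\widehat\theta^{\rm ls}\|^2\ge\frac\delta4\|K^{-1}\|\ge\frac{\delta\lambda_{\min}(\Sigma_n)}{4a_1}.$$

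Since $a_1/a_i\le(a_1+\varepsilon)/(a_i+\varepsilon)\le1$ and $\alpha\le2$, the Cauchy–Schwarz inequality yields

$$\sum_i\zeta_i^2\Big(\frac{a_1+\varepsilon}{a_i+\varepsilon}\Big)^\alpha\ge\sum_i\zeta_i^2\Big(\frac{a_1}{a_i}\Big)^2\ge\frac1{\|z_n\|^2}\Big(\sum_i\zeta_i^2\frac{a_1}{a_i}\Big)^2\ge\gamma$$

for all large $n$, with $\gamma>0$ independent of $n$ and $\eta$. As $h$ is increasing, (11) gives

$$\sigma^{-2\alpha}w_n(\eta)\ge\gamma(a_1+\varepsilon)^{-\alpha}+p\,h(a_1+\varepsilon).$$

The right-hand side tends to $+\infty$ as $a_1+\varepsilon\to0$, whereas $w_n(\widehat\eta_\alpha)$ is bounded above by (10). Since $\varepsilon\to0$, the value of $a_1$ at $\eta=\widehat\eta_\alpha$ is eventually bounded away from zero. Thus $\|K(\widehat\eta_\alpha)^{-1}\|\le\|\Sigma_n\|/a_1$ is bounded.

*Step 2: $w_n(\widehat\eta_\alpha)-w(\widehat\eta_\alpha)\to0$.* Take $K=K(\widehat\eta_\alpha)$ and $A=\Sigma^{1/2}K\Sigma^{1/2}$. By Step 1, $A_n^{-1}$ and $A^{-1}$ are bounded and $A_n^{-1}-A^{-1}\to0$. Also,

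$$\|(A_n+\varepsilon I_p)^{-1}-A_n^{-1}\|\le\varepsilon\|A_n^{-1}\|^2\to0 .$$

For $s>0$, the map $X\mapsto X^s$ is uniformly continuous on bounded sets of positive semidefinite matrices. Taking $s=\alpha$ shows that the quadratic terms of (11) and of (6), with $\theta=\theta_0$, differ by $o(1)$. For $\alpha>1$, taking $s=\alpha-1$ shows the same for the trace terms. For $\alpha=1$, the trace terms differ by $\log\det(\Sigma_n+\varepsilon K^{-1})-\log\det\Sigma$, which also tends to zero.

By Step 2 and (10), $\limsup_n w(\widehat\eta_\alpha)\le w(\eta)$ for every $\eta\in\Omega$. This proves the first claim, and the second follows from the definition of a well-separated minimum. ∎

### B. Proof of Corollary 1

In case 1), formula (5) gives

$$w'(\eta)=\alpha\sigma^{2\alpha}\eta^{-\alpha-1}\Big[\eta\operatorname{Tr}\big((K_1\Sigma)^{1-\alpha}\big)-\theta_0^T\Sigma(K_1\Sigma)^{-\alpha}\theta_0\Big].$$

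Assumption 4 forces $\theta_0\ne0$. Then $w$ is first strictly decreasing and then strictly increasing, so its minimum is unique and well separated. Condition (9) holds with $\delta=\theta_0^TK_1^{-1}\theta_0/\|K_1^{-1}\|$.

In case 2), $w$ is a sum of scalar instances of case 1), one for each $\eta_i$. So Assumption 4 forces every $g_i^0\neq0$, and the minimum is again unique and well separated. Condition (9) holds with $\delta=\min_i(g_i^0)^2$. Theorem 2 therefore applies in both cases.

The minimizers in (2a) do exist for large $n$. Indeed, the proof of Theorem 2 shows that any sequence with $w_n(\eta_n)\le w_n(\eta_\alpha^*)$ converges to $\eta_\alpha^*$. These sublevel sets thus eventually lie in a compact neighborhood of $\eta_\alpha^*$, on which $w_n$ is continuous. ∎

## References

Equation and assumption numbers cited from [5] and [7]–[9] refer to the arXiv versions.

[1] G. Pillonetto and G. De Nicolao, "A new kernel-based approach for linear system identification," *Automatica*, vol. 46, no. 1, pp. 81–93, 2010.

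[2] T. Chen, H. Ohlsson, and L. Ljung, "On the estimation of transfer functions, regularizations and Gaussian processes–revisited," *Automatica*, vol. 48, no. 8, pp. 1525–1535, 2012.

[3] G. Pillonetto, F. Dinuzzo, T. Chen, G. De Nicolao, and L. Ljung, "Kernel methods in system identification, machine learning and function estimation: A survey," *Automatica*, vol. 50, no. 3, pp. 657–682, 2014.

[4] G. Pillonetto and A. Chiuso, "Tuning complexity in regularized kernel-based regression and linear system identification: The robustness of the marginal likelihood estimator," *Automatica*, vol. 58, pp. 106–117, 2015.

[5] B. Mu, T. Chen, and L. Ljung, "On asymptotic properties of hyperparameter estimators for kernel-based regularization methods," *Automatica*, vol. 94, pp. 381–395, 2018. arXiv:1707.00407.

[6] L. Ljung, *System Identification: Theory for the User*. Upper Saddle River, NJ: Prentice-Hall, 1999.

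[7] Y. Ju, T. Chen, B. Mu, and L. Ljung, "On the influence of ill-conditioned regression matrix on hyper-parameter estimators for kernel-based regularization methods," in *Proc. 59th IEEE Conference on Decision and Control*, 2020, pp. 300–305. Supplementary version: arXiv:2003.13435.

[8] Y. Ju, B. Mu, L. Ljung, and T. Chen, "Asymptotic theory for regularized system identification Part I: Empirical Bayes hyper-parameter estimator," *IEEE Transactions on Automatic Control*, 2023. arXiv:2209.12231.

[9] Y. Ju, B. Wahlberg, and H. Hjalmarsson, "Excess mean squared error of empirical Bayes estimators," arXiv:2503.11863, 2025.

[10] B. Efron, "Selection criteria for scatterplot smoothers," *The Annals of Statistics*, vol. 29, no. 2, pp. 470–504, 2001.

[11] S. C. Kou and B. Efron, "Smoothers and the $C_p$, generalized maximum likelihood, and extended exponential criteria: A geometric approach," *Journal of the American Statistical Association*, vol. 97, pp. 766–782, 2002.

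[12] M. Zhang, T. Chen, and B. Mu, "A family of hyper-parameter estimators for regularized linear system identification," in *Proc. 62nd IEEE Conference on Decision and Control*, Singapore, 2023.

[13] M. Zhang, T. Chen, and B. Mu, "A family of hyperparameter estimators linking EB and SURE for kernel-based regularization methods," *IEEE Transactions on Automatic Control*, pp. 8674–8689, 2024, doi:10.1109/TAC.2024.3416162.

[14] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge: Cambridge University Press, 1998.

[15] A. N. Shiryaev, *Probability*, 2nd ed. New York: Springer, 1996.

[16] C. Berge, *Topological Spaces*. Edinburgh: Oliver and Boyd, 1963.
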